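# Staleness Rescaling Gives SLAMB Linear Speedup at Every Cluster Size

Claude

*Autonomous unpublished manuscript*

## Abstract

SLAMB trains large models by averaging a random fraction $k$ of the momentum at each step and shrinking the learning rate on stale coordinates. Its published convergence theorem switches off both the momentum and this rescaling, needs a batch size equal to the number of steps $T$, and gives no speedup in the number of nodes $n$. In this paper, we analyze SLAMB with both mechanisms on and with any batch size. For the form used in practice, we show that the rescaling can make the compression error decrease with $n$. Linear speedup then starts after $O(n)$ steps, compared with $O(n^3)$ in recent work on compressed adaptive methods with local steps. Tuning the learning-rate floor gives the rate $O(\sigma/\sqrt{nT}+1/(kT))$, the order of the lower bound for compressed optimization, with no logarithmic loss. For the layer-normalized form, we reduce the sample complexity from $\delta^{-8}$ to $\delta^{-4}$, even with unbounded gradients. The heterogeneity terms of both theorems are sharp. Our lower bound also shows that the published theorem does not hold as stated.

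## 1. Introduction

Large-scale training is often limited by communication. SLAMB (Xu et al., 2023) reduces it by combining LAMB (You et al., 2020) with sparse synchronization. Each node keeps its own model, momentum and second moment. The nodes average a random fraction $k$ of the momentum at every step, and they average the models every $H$ steps. The method has been run on 1,024 GPUs.

Its theory does not explain this scalability. Theorem 4.1 of Xu et al. states an $O(T^{-1/2})$ bound on the squared gradient norm for batch size $T$. This amounts to $O(\delta^{-8})$ samples per node for gradient norm $\delta$, however many nodes there are. The theorem takes $\beta_1=0$ (no momentum) and $\beta_3=1$ (no rescaling). It also assumes that the effect of model drift on the gradient is bounded and unbiased.

In this paper, we remove these restrictions and quantify what the rescaling contributes. Table 1 compares the resulting rates with earlier ones. Our contributions are:

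- For the implemented form of SLAMB, we prove a dimension-free bound that is explicit in $n,k,H,\beta_1,\beta_3$ and valid for every $\beta_2$ (Theorem 4.1). To our knowledge, it gives the first transient of optimal order in $n$ for a compressed method with private second moments.
- For the layer-normalized form, we prove a sample complexity with leading term $\delta^{-4}/n$ per node, with or without bounded gradients (Theorem 4.3).
- We prove matching lower bounds for the heterogeneity terms. For the normalized form, we also show that convergence needs momentum, and that the guarantee must depend on the stabilizer $\epsilon$ (Theorem 5.1).

*Table 1.* Bounds on the squared gradient norm. Here $\sigma$ measures noise and $\zeta$ heterogeneity. Smoothness, the initial gap, gradient bounds and preconditioner constants are omitted. The transient is the number of steps before the $1/\sqrt{nT}$ term dominates, with only its dependence on $n$ shown.

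| Method | Bound | Transient | Private second moments |
|---|---|---|---|
| SLAMB, as stated by Xu et al. | $1/\sqrt T$, batch size $T$ | no speedup | ✓ |
| Error feedback and CSER (see Huang et al., 2022) | $\sigma/\sqrt{nT}+(kT)^{-2/3}$ | $O(n^3)$ | |
| LoDAdaC (Liu et al., 2026), fixed $k,H$ | $1/\sqrt{nT}+n/T$ | $O(n^3)$ | ✓ |
| NEOLITHIC (Huang et al., 2022) | $\tilde O(\sigma/\sqrt{nT}+1/(kT))$ | $\tilde O(n)$ | |
| **SLAMB, Corollary 4.2(i)** | $(\sigma+\zeta)/\sqrt{nT}+(H+k^{-4})/T$ | $O(n)$ | ✓ |
| **SLAMB, tuned floor, Corollary 4.2(ii)** | $\sigma/\sqrt{nT}+1/(kT)$ | $O(n)$ | ✓ |

## 2. Related Work

**Large Batch Training.** The analysis of LAMB (You et al., 2020) uses a batch size that grows with the horizon. Fed-LAMB (Karimi et al., 2023) extends layer-wise scaling to federated learning. Cutkosky & Mehta (2020) showed that momentum removes the need for large batches in normalized SGD. Guo et al. (2021) analyzed Adam with large momentum by treating its preconditioner as a gain in a bounded range. We use both ideas.

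**Local Adaptive Methods.** Local Adam (Cheng & Glasgow, 2024) and DES-LOC (Iacob et al., 2025) periodically synchronize the second moment. The closest setting to ours is that of LoDAdaC (Liu et al., 2026), which combines private second moments, compression and local steps on a general network. Its Adam guarantee assumes bounded gradients and $\beta_2\to1$. Chen, Li & Li (2020) showed that private second moments can cause divergence on heterogeneous data. Our one-dimensional hard instance adapts that mechanism.

**Compressed Communication.** CSER (Xie et al., 2020) combines partial synchronization with local updates. EF21-SGDM (Fatkhullin et al., 2023) attains the optimal leading term without a heterogeneity bound, but its higher-order noise terms do not decrease with $n$. LOSCAR-SGD (Maziane et al., 2026) treats sparse model averaging with homogeneous data. Joo et al. (2026) study randomly masked adaptive updates.

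Huang et al. (2022, Theorem 2) consider zero-respecting methods with a worst-case $k$-contractive compressor, on $L$-smooth problems with initial gap $\Delta$. For $n\ge2$ and $T\ge k^{-2}$, they prove that the expected squared gradient norm is, in the worst case,
$$\Omega\Big(\sqrt{L\Delta\sigma^2/(nT)}+L\Delta/(kT)\Big).\tag{1}$$
Their non-adaptive method NEOLITHIC attains (1) up to logarithms, using several communication rounds per update.

## 3. Motivation and Insights

This section is informal. Write $\alpha=1-\beta_1$, and call the number of steps since a coordinate was last synchronized its *age*.

**SLAMB without momentum.** If $\beta_1=0$, each node follows its own gradient on the unsynchronized coordinates. The nodes scale these gradients differently, so the averaged update can point uphill. A larger batch does not help.

**SLAMB without rescaling.** At age $a$, heterogeneity moves a local momentum away from the average by about $\alpha a\zeta$. The typical age is $1/k$. The resulting bias $\alpha\zeta/k$ does not decrease with $n$, and in the upper bound it leads to a transient of order $n^3$.

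**The effect of rescaling.** SLAMB multiplies the step at age $a$ by $\rho+(1-\rho)\beta_3^a$, where $\rho=n^{-1/2}$. The bias should therefore depend on the mean age *weighted by the step size*, which can be $O(n^{-1/2})$. The difficulty is that these weights are correlated with the iterates, the noise and the preconditioners. Lemmas A.1–A.3 handle these correlations.

## 4. Algorithm

**Problem setup.** We minimize $f=\frac1n\sum_{i=1}^nf^{(i)}$ over $\mathbb R^d$. The coordinates are split into $h$ layers.

**Notations and definitions.**

- Products, quotients, roots and absolute values of vectors are element-wise.
- $\|\cdot\|$ is the Euclidean norm, and $y^{(\ell)}$ is layer $\ell$ of $y$.
- $\bar y=\frac1n\sum_iy^{(i)}$. The averaged model is written $x_t$.
- $\lesssim$ hides only absolute constants.

### 4.1. SLAMB algorithm

Xu et al. give two forms of the method. The *normalized* form (N) is their Algorithm 1. The *clipped* form (C) is the one in their experiments and their Appendices C and E. As in their analysis, we omit weight decay.

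**Algorithm 1** (SLAMB). Let $\beta_1,\beta_2\in[0,1)$, $\beta_3,\rho\in[0,1]$, $k\in(0,1]$ and $\eta,\epsilon>0$. All nodes start at $x_1$, with $m_0=v_0=0$ and $c_0=w_0=\mathbf 1$. At step $t$:

1. Node $i$ computes a stochastic gradient $g_t^{(i)}$ at $x_t^{(i)}$.
2. Draw a shared mask $M_t$ with independent Bernoulli($k$) entries. Put $S_t[y]^{(i)}=(1-M_t)y^{(i)}+M_t\bar y$.
3. Set $m_t=S_t[\beta_1m_{t-1}+\alpha g_t]$.
4. Set $v_t=\beta_2v_{t-1}+(1-\beta_2)\tilde g_t^2$, where $\tilde g_t=S_t[g_t]$ in (N) and $\tilde g_t=g_t$ in (C).
5. Set $u_t=\hat m_t/(\sqrt{\hat v_t}+\epsilon)$, where $\hat m_t=m_t/(1-\beta_1^t)$ and $\hat v_t=v_t/(1-\beta_2^t)$.
6. Set $c_t=M_t+\beta_3(1-M_t)c_{t-1}$ and $w_t=\rho+(1-\rho)c_t$.
7. Each node subtracts from its model
$$\text{(N)}\quad \eta\,\frac{(w_t\tilde\phi_tu_t)^{(\ell)}}{\|u_t^{(\ell)}\|}\ \text{ in each layer }\ell,\qquad\qquad\text{(C)}\quad\eta_t\,w_t\tilde\phi_tu_t .$$
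8. If $H$ divides $t$, average the models.

The original floor is $\rho=n^{-1/2}$. In (C) we use the warm-up schedule $\eta_t=\eta(1-\beta_1^t)$. In (N), a layer with $u_t^{(\ell)}=0$ does not move. As usual for Adam, bias correction does not overwrite the stored moments.

Each entry of the trust factor $\tilde\phi_t^{(i)}$ is a convex combination of two values of a scaling function $\phi$ with range in $[\phi_l,\phi_u]\subset(0,\infty)$. We use only that these entries lie in $[\phi_l,\phi_u]$ and are determined by the history through step $t$.

### 4.2. Convergence analysis

**Assumptions.** All samples and masks are mutually independent.

- **A1.** Each $\nabla f^{(i)}$ is $L$-Lipschitz, and $f(x_1)-\inf f\le\Delta$.
- **A2.** Each mini-batch gradient is unbiased for its own $f^{(i)}$ at the query point, with total variance at most $\sigma^2$.
- **A3.** $\frac1n\sum_i\|\nabla f^{(i)}(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.
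- **A4.** $\|g_t^{(i)}\|_\infty\le G$ almost surely, at every query point.

A4 implies A3, and all four follow from the assumptions of Xu et al. We assume nothing about model drift. A batch of size $b$ divides $\sigma^2$ by $b$. Define
$$q=(1-k)\beta_3,\qquad s=\frac1{1-q},\qquad \mu=\rho+(1-\rho)ks,\qquad \tau=\max\Big\{\frac1\alpha,\frac1k,H\Big\},$$
$$\kappa=\frac{\phi_u}{\phi_l}\Big(1+\frac G\epsilon\Big),\qquad\nu=\beta_3+\frac\rho\mu,\qquad\theta=\beta_3s+\frac{\rho}{k\mu},\qquad D=\frac{\nu\sigma}{\sqrt k}+\theta\zeta .$$
Here $\mu$ is the stationary mean of $w_t$, and $\theta$ plays the role of the weighted mean age of Section 3.

**Convergence of the clipped form.**

**Theorem 4.1.** *There is an absolute constant $\chi_0>0$ with the following property. Assume A1–A4, $\alpha\le k$ and $T\ge1/k$. Run form (C) with*
$$\gamma:=\frac{\eta\phi_u}{\epsilon}\le\frac{\chi_0}{L\mu\tau(1+\sqrt\kappa\,\alpha/k)}.$$
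*Then, for all $\beta_2,\beta_3,\rho$ and $H$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\lesssim\frac{\kappa\Delta}{\gamma\mu T}+\frac{\kappa\alpha\sigma^2}{n}+\kappa^2\alpha^2D^2.\tag{2}$$

The proof is in Appendix B. It uses A4 only to bound $\hat v_t$, so A4 can be dropped if $\hat v_t$ is capped at $G^2$.

**Corollary 4.2.** *In Theorem 4.1, choose*
$$\alpha=\min\Big\{\frac k{\sqrt\kappa},\ \frac1H,\ \sqrt{\frac{nL\Delta}{\sigma^2T}},\ \Big(\frac{L\Delta}{\kappa D^2T}\Big)^{1/3}\Big\},\qquad\gamma=\frac{\chi_0\alpha}{2L\mu}.$$
*Then the left side of (2) is at most an absolute constant times*
$$\kappa\sqrt{\frac{L\Delta\sigma^2}{nT}}+\kappa^{4/3}\Big(\frac{L\Delta D}{T}\Big)^{2/3}+\frac{\kappa L\Delta(H+\sqrt\kappa/k)}{T}.\tag{3}$$
*In particular, the following bounds hold up to a factor $O(\kappa^{3/2})$.*

*(i) With the original floor $\rho=n^{-1/2}$ and $\beta_3\le n^{-1/2}$, the bound is*
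$$\sqrt{\frac{L\Delta(\sigma^2+\zeta^2)}{nT}}+\frac{L\Delta(H+k^{-4})}{T}.$$

*(ii) With $H=\lceil1/k\rceil$ and $(\sigma+\zeta)\max\{\beta_3,\rho/k\}\le\sqrt{L\Delta/(kT)}$, the bound is*
$$\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{L\Delta}{kT}.$$

*Proof.* Here $\tau=1/\alpha$, the step-size condition holds, and substitution gives (3). Since $\mu\ge k$ and $s\le1/k$, we have $\nu\le\beta_3+\rho/k$ and $D\le\nu(\sigma+\zeta)/k$.

In (i), this gives $D\le2(\sigma+\zeta)/(k^2\sqrt n)$. Hence
$$\Big(\frac{L\Delta D}T\Big)^{2/3}\lesssim\Big(\sqrt{\frac{L\Delta(\sigma^2+\zeta^2)}{nT}}\Big)^{2/3}\Big(\frac{L\Delta}{k^4T}\Big)^{1/3},$$
and the AM–GM inequality applies. In (ii), $D\le2k^{-3/2}\sqrt{L\Delta/T}$, so the same term is $O(L\Delta/(kT))$. ∎

Neither part restricts $n$. In (i), linear speedup starts at $T=O(n)$ when the other parameters are fixed, which is the order dictated by (1). Part (ii) recovers the whole expression (1), with an expected communication of at most $2kd$ entries per node per step. This is a comparison at equal communication volume, since the model behind (1) has no dense averaging rounds.

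Moderate clusters benefit too. For $\rho=n^{-1/2}$ and $n\le k^{-4}$, choose $\beta_3$ so that $s=1/(kn^{1/4})$. Then $\theta\le2/(kn^{1/4})$, whereas $\theta\ge1/k$ without rescaling.

**Convergence of the normalized form.** As is usual for normalized methods, we bound the gradient norm rather than its square.

**Theorem 4.3.** *Assume A1–A3 and run form (N) with any parameters. Put $\gamma=\eta\phi_u\sqrt h$ and*
$$\mathcal E=\frac\Delta{\gamma T}+L\gamma\tau+\sigma\sqrt{\frac\alpha n}+\frac{\alpha\sigma}{\sqrt{\alpha+k}}+\frac{\alpha\zeta}{\alpha+k}.$$

*(a) Under A4,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|\lesssim\frac{\kappa\sqrt h}\mu\,\mathcal E.$$

*(b) Without A4, let $G>0$ be any number and use it to define $\kappa$. For every $\delta>0$,*
$$\frac1T\sum_{t=1}^T\mathbb P\big(\|\nabla f(x_t)\|>\delta\big)\lesssim\frac{\sqrt h}\mu\Big(\frac{\kappa\mathcal E}\delta+\frac{\sigma^2+\zeta^2+L\gamma T\mathcal E}{G^2}\Big).$$

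The proof is in Appendix C. To obtain a complexity bound, let $\delta'=\mu\delta/(C\kappa\sqrt h)$ for a large absolute constant $C$, and take
$$\frac1\alpha=H+\frac1k+\frac{\sigma^2}{n\delta'^2}+\frac{\sigma/\sqrt k+\zeta/k}{\delta'},\qquad\gamma=\frac{\alpha\delta'}L,\qquad T=\Big\lceil\frac{L\Delta}{\alpha\delta'^2}\Big\rceil .$$
Then $\mathcal E\le4\delta'$. By (a), a uniformly chosen iterate has expected gradient norm at most $\delta$.

These choices also give $L\gamma T\mathcal E\le4(L\Delta+\delta^2)$. Without A4, take $G^2=C\sqrt h(\sigma^2+\zeta^2+L\Delta+\delta^2)/\mu$. By (b), the gradient norm is then at most $\delta$ with probability at least $0.9$.

In both cases the leading term is $O(\kappa^4h^2\mu^{-4}L\Delta\sigma^2/(n\delta^4))$ steps, and batch size one is allowed. For $\beta_3=1$, the case studied by Xu et al., $\mu=1$.

## 5. Lower Bounds

**Theorem 5.1.** *Let $\phi\equiv1$. In (a) and (b), let $n$ be divisible by 3 and let $L,\zeta>0$. In each of these two cases there is a convex one-dimensional problem, satisfying A1–A4 with $\sigma=0$ and $G\le2\zeta$, on which*
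$$\mathbb P\big(|f'(x_t)|=\delta\big)\to1\quad\text{as }t\to\infty,$$
*uniformly in $\eta$, $H$ and $\beta_2$.*

*(a) Form (N), with $\beta_3=1$, $k\le1/5$ and $\delta=\alpha\zeta/(25(\alpha+k))$.*

*(b) Form (C), with $\alpha\le k\le1/2$, $\epsilon\le\zeta/2$, any $\beta_3,\rho$ such that $\theta>0$, and $\delta=\alpha\theta\zeta/250$.*

*(c) Let $k<1$ and $\rho>0$. There is a fixed problem with $n=2$, $d=3$ and $\zeta=0$, satisfying A1–A4, with the following property. For all $T\ge2$, $\beta_1>0$ and $\eta\le1$, there is an $\epsilon>0$ for which form (N) has $\|\nabla f(x_t)\|=1$ for all $t\le T$, with probability at least $k^2(1-k)^2$.*

The proof is in Appendix D. At $\epsilon=\zeta/2$ we have $\kappa\le5$. Parts (a) and (b) then match the heterogeneity terms of Theorems 4.3 and 4.1, respectively, up to absolute constants.

Now take $\beta_1=0$ and $H=1$ in (a). All nodes query the same model, so both drift assumptions of Xu et al. hold, with their $\epsilon_{H,k}$ equal to zero. Their other assumptions hold as well. Their bound tends to zero, while the average squared gradient tends to $\delta^2>0$. Their Theorem 4.1 is therefore false as stated. The gap is in their inequality (15), which treats the average of the locally rescaled updates as having the sign of the average gradient.

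## 6. Conclusions

In this paper, we proved convergence of SLAMB with momentum and staleness rescaling at any batch size. For the clipped form, the rescaling gives linear speedup after $O(n)$ steps, and the heterogeneity error is governed by the step-weighted age of the coordinates.

Several limitations remain. The bounds depend on $G/\epsilon$. For form (N), some dependence on $\epsilon$ is unavoidable, but we do not claim that our powers of $\kappa$ or our higher-order noise terms are optimal. Corollary 4.2 tunes $\beta_1$ to the horizon, and its two special cases generally call for a smaller $\beta_3$ than Xu et al. recommend. We have not tested these settings experimentally, and we leave weight decay for future work.

## A. Notation and basic estimates

### A.1. Notation

Write $\beta=\beta_1$. Let $\mathcal F_t$ be generated by the samples and masks through step $t$. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and the samples of step $t$. The masks $M_t,M_{t+1},\dots$ are independent of $\mathcal G_t$. The definitions give
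$$\mathbb E[w_t\mid\mathcal G_t]=(1-q)\mu+qw_{t-1},\qquad\max\{\rho,ks\}\le\mu\le1,\qquad1\le s\le\mu\tau.\tag{4}$$

For a process $y_t^{(i)}$, define
$$\|y_t\|_\circ^2=\frac1n\sum_i\mathbb E\|y_t^{(i)}\|^2,\qquad\|y\|_T^2=\frac1T\sum_{t=1}^T\|y_t\|_\circ^2.$$
Averaging or centering over nodes does not increase these norms. Put $y_t^-=y_{t-1}$. Put $\partial y_t=y_t-y_{t-1}$ for $t\ge2$, and $\partial y_1=0$. All processes below are square integrable, by induction on $t$ from A1 and A2.

Let $F_t=\nabla f(x_t)$, with $F_t=F_1$ for $t\le0$. Smoothness gives $\|F_t\|^2\le2L(f(x_t)-\inf f)$. Decompose
$$g_t^{(i)}=F_t+z_t^{(i)}+o_t^{(i)}+\xi_t^{(i)},$$
where $z_t^{(i)}=\nabla f^{(i)}(x_t)-F_t$, $o_t^{(i)}=\nabla f^{(i)}(x_t^{(i)})-\nabla f^{(i)}(x_t)$, and $\xi_t^{(i)}$ is the noise. Let $X$ be the $\|\cdot\|_T$ norm of $x_t^{(i)}-x_t$. Then $\|z_t\|_\circ\le\zeta$ and $\|o\|_T\le LX$.

Synchronization preserves the node average. Unrolling the momentum therefore gives
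$$\bar m_t=F_t+P_t+N_t,\qquad m_t^{(i)}=\bar m_t+r_t^{(i)}.$$
With $\Pi_{t,a}=(1-M_t)\cdots(1-M_{t-a})$, the three error terms are
$$N_t=\alpha\sum_{a=0}^{t-1}\beta^a\bar\xi_{t-a},\qquad r_t^{(i)}=\alpha\sum_{a=0}^{t-1}\beta^a\Pi_{t,a}\big(g_{t-a}^{(i)}-\bar g_{t-a}\big),$$
$$P_t=\alpha\sum_{a\ge0}\beta^a(F_{t-a}-F_t)-\beta^tF_1+\alpha\sum_{a=0}^{t-1}\beta^a\bar o_{t-a}.\tag{5}$$

### A.2. Three lemmas

**Lemma A.1 (momentum errors).** *We have $\|N\|_T^2\le\alpha\sigma^2/n$. If $\alpha\le k$, then $\|\sqrt wN\|_T^2\le2\mu\alpha\sigma^2/n$. For all $\alpha$,*
$$\|r\|_T\le\frac{2\alpha\sigma}{\sqrt{\alpha+k}}+\frac{3\alpha(\zeta+LX)}{\alpha+k},\qquad\|\sqrt{c^-}\,r\|_T\le\alpha\sqrt s\,\sigma+2\alpha s\big(\|\sqrt{w^-}z\|_T+LX\big).$$

*Proof.* Conditionally on the entire mask sequence, the noises are martingale differences. Cross terms between different steps therefore vanish in each coordinate, even after multiplication by functions of the masks. Independence across nodes gives $\mathbb E\|\bar\xi_t\|^2\le\sigma^2/n$.

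Where $\Pi_{t,a}=1$, we have $c_{t-1}=\beta_3^ac_{t-a-1}$. Together with (4) and $c\le w$, this gives
$$\mathbb E[w_t\mid\mathcal G_{t-a}]\le\mu+q^a,\qquad\mathbb E[\Pi_{t,a}\mid\mathcal G_{t-a}]\le(1-k)^a,\qquad\mathbb E[c_{t-1}\Pi_{t,a}\mid\mathcal G_{t-a}]\le q^aw_{t-a-1}.$$

The bounds on $N$ follow from $\alpha^2\sum_a\beta^{2a}\le\alpha$ and, when $\alpha\le k$, from $\alpha^2s\le\alpha\mu$.

Split $r$ into the part driven by $\xi$ and the part driven by $z+o$. Use orthogonality for the first part and the triangle inequality over $a$ for the second. The unweighted bound follows from
$$\sum_a\beta^{2a}(1-k)^a\le\frac2{\alpha+k},\qquad\sum_a\beta^a(1-k)^{a/2}\le\frac3{\alpha+k}.$$
The weighted bound follows in the same way from $\sum_aq^a=s$ and $\sum_aq^{a/2}\le2s$. ∎

**Lemma A.2 (replacing the weights by their mean).** *Suppose $y_t^{(i)}$ is $\mathcal G_t$-measurable. Then both $\|\sqrt wy\|_T$ and $\|\sqrt{w^-}y\|_T$ differ from $\sqrt\mu\|y\|_T$ by at most*
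$$\sqrt{s/T}\,\|y_1\|_\circ+4s\|\partial y\|_T.$$

*Proof.* Let $e_t=\|\sqrt{w_t}y_t\|_\circ$, $e_t'=\|\sqrt{w_{t-1}}y_t\|_\circ$ and $b_t=\sqrt\mu\|y_t\|_\circ$. By (4), $e_t^2=(1-q)b_t^2+qe_t'^2$. The triangle inequality in $\mathbb R^2$ then gives
$$|e_t-b_t|\le\sqrt q\,|e_t'-b_t|.$$
For $t\ge2$, both $|e_t'-e_{t-1}|$ and $|b_t-b_{t-1}|$ are at most $\|\partial y_t\|_\circ$. Hence
$$|e_t'-b_t|\le\sqrt q\,|e_{t-1}'-b_{t-1}|+2\|\partial y_t\|_\circ,\qquad|e_1'-b_1|\le\|y_1\|_\circ.$$
Unroll this recursion and take the root mean square over $t$, using $\sum_aq^a=s$ and $\sum_aq^{a/2}\le2s$. ∎

The next lemma is a dual form of the classical martingale Carleson embedding. It allows a step to depend on the current mask.

**Lemma A.3 (movement over a window).** *Let $W_t=\mu+w_{t-1}+w_t$, and let $p_t^{(i)}$ be $\mathcal F_t$-measurable. For $a\ge1$, put $\Lambda_t^a=\sum_{t'=\max(1,t-a)}^{t-1}|p_{t'}|$. Then*
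$$\|\Lambda^a\|_T\le4\sqrt\mu\,(a+\tau)\,\|p/\sqrt W\|_T.$$

*Proof.* Fix a node, a coordinate and a window of at most $a$ consecutive steps. All sums below are restricted to this window. Let $Y_t=\sum_{t'\le t}|p_{t'}|$, and let $Y$ be the total. By (4),
$$\mathbb E\Big[\sum_{t'\ge t}W_{t'}\,\Big|\,\mathcal F_t\Big]\le3\mu a+1+2s\le B:=3\mu(a+\tau).$$
The increments of $Y_t^2$ are nonnegative and adapted, so
$$\mathbb E\sum_tW_tY_t^2=\mathbb E\sum_t(Y_t^2-Y_{t-1}^2)\sum_{t'\ge t}W_{t'}\le B\,\mathbb EY^2.$$
Also $Y^2\le2\sum_t|p_t|Y_t$. By Cauchy–Schwarz,
$$\mathbb EY^2\le2\Big(\mathbb E\sum_tp_t^2/W_t\Big)^{1/2}\big(B\,\mathbb EY^2\big)^{1/2}.$$
Thus $\mathbb EY^2\le4B\,\mathbb E\sum_tp_t^2/W_t$. Sum over coordinates, nodes and windows. Each step lies in at most $a$ windows, and $4Ba\le16\mu(a+\tau)^2$. ∎

## B. Proof of Theorem 4.1

The warm-up cancels the bias correction of $m_t$. The local step is therefore $\gamma p_t^{(i)}$, where
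$$p_t^{(i)}=w_tA_t^{(i)}m_t^{(i)},\qquad A_t^{(i)}=\frac{\tilde\phi_t^{(i)}}{\phi_u}\cdot\frac{\epsilon}{\sqrt{\hat v_t^{(i)}}+\epsilon}\in[1/\kappa,1]^d.$$
Model averaging preserves $x_t$, so $x_{t+1}=x_t-\gamma\bar p_t$.

Put $\chi=L\gamma\mu\tau$ and $\omega=\alpha/k\le1$. The hypothesis and (4) give
$$\chi(1+\sqrt\kappa\,\omega)\le\chi_0,\qquad L\gamma\le L\gamma s\le\chi,\qquad\alpha s\le\omega\mu.$$
Define
$$J=\|\sqrt{wA}\,F\|_T,\qquad Q=\|\sqrt{wA}\,\bar m\|_T,\qquad R=\|wr/\sqrt W\|_T,\qquad U=\|p/\sqrt W\|_T,$$
$$I=\sqrt{\mu\tau/T}\,\|F_1\|,\qquad K=\sqrt\mu\,\alpha D.$$
Then $U\le Q+R$ and $I^2\le2\chi\Delta/(\gamma T)$. Once $\chi_0$ is below an absolute threshold, the hidden constants below do not depend on it.

**Step 1: movement and drift.** Since $W\le3$, we have $\|p\|_T\le\sqrt3U$. Both $\|\partial F\|_T$ and $\|\partial z\|_T$ are at most $L\gamma\|p\|_T$.

The models agreed at most $H$ steps ago. Hence $x_t^{(i)}-x_t$ is a centered sum of at most $H$ local steps, and $X\le\gamma\|\Lambda^H\|_T$. With Lemma A.3, we obtain
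$$s\|\partial F\|_T+s\|\partial z\|_T+\sqrt\mu\,LX\lesssim\chi U.\tag{6}$$

**Step 2: the averaged momentum.** By (5),
$$\|P\|_T\le L\gamma\alpha\sum_{a\ge1}\beta^a\|\Lambda^a\|_T+\sqrt{\tau/T}\,\|F_1\|+LX.$$
Since $\alpha\sum_a\beta^a(a+\tau)\le2\tau$, Lemma A.3 and (6) give $\sqrt\mu\|P\|_T\lesssim\chi U+I$.

The process $P_t$ is $\mathcal F_{t-1}$-measurable. It satisfies $P_1=-\beta F_1$ and, for $t\ge2$,
$$\partial P_t=-\alpha P_{t-1}-\beta\,\partial F_t+\alpha\bar o_t.$$
Using $\alpha s\le\mu\le\sqrt\mu$ and (6), we get $s\|\partial P\|_T\lesssim\chi U+I$. Applying Lemma A.2 to $P$ and Lemma A.1 to $N$ yields
$$\|\sqrt w(\bar m-F)\|_T^2\lesssim\chi^2U^2+I^2+\mu\alpha\sigma^2/n.\tag{7}$$

**Step 3: the stale coordinates.** The vector $r_t$ vanishes where $M_t=1$. Elsewhere $w_t\le\rho+\beta_3c_{t-1}$. Since $W_t\ge\max\{\mu,c_{t-1}\}$,
$$R\le\frac\rho{\sqrt\mu}\|r\|_T+\beta_3\|\sqrt{c^-}r\|_T.$$
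Because $s/T\le ks\le\mu$, Lemma A.2 and (6) give $\|\sqrt{w^-}z\|_T\lesssim\sqrt\mu\,\zeta+\chi U$. Now apply Lemma A.1, using $\rho\le\mu$ and $s\le\mu/k$:
$$\frac\rho{\sqrt\mu}\|r\|_T\lesssim\sqrt\mu\,\alpha\Big(\frac\rho\mu\frac\sigma{\sqrt k}+\frac{\rho}{k\mu}\zeta\Big)+\omega\sqrt\mu\,LX,$$
$$\beta_3\|\sqrt{c^-}r\|_T\lesssim\sqrt\mu\,\alpha\Big(\beta_3\frac\sigma{\sqrt k}+\beta_3s\zeta\Big)+\omega\mu(\chi U+LX).$$
By (6), these add up to $R\lesssim K+\omega\chi U$. Substitute $U\le Q+R$. For small $\chi_0$ the term in $R$ can be absorbed, which gives
$$R\lesssim K+\omega\chi Q,\qquad U\lesssim K+Q.\tag{8}$$

**Step 4: descent.** We have $\|\sqrt wF\|_T\le\sqrt\kappa J$. Lemma A.2 and (6) therefore give
$$\sqrt\mu\|F\|_T\le\|\sqrt WF\|_T\lesssim\sqrt\kappa J+I+\chi U.\tag{9}$$
By smoothness,
$$f(x_{t+1})\le f(x_t)-\gamma\langle F_t,\bar p_t\rangle+\tfrac12L\gamma^2\|\bar p_t\|^2.$$
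Write $p=wA\bar m+wAr$. For the first part, use $2F\bar m=F^2+\bar m^2-(\bar m-F)^2$ in each coordinate. For the second, use Cauchy–Schwarz with weight $W$. Taking expectations and summing over $t$ gives
$$J^2+Q^2\le\frac{2\Delta}{\gamma T}+3\chi U^2+\|\sqrt w(\bar m-F)\|_T^2+2\|\sqrt WF\|_T\,R.$$
By (8), (9) and $\sqrt\kappa\,\omega\chi\le\chi_0$,
$$\|\sqrt WF\|_T\,R\lesssim\sqrt\kappa JK+\chi_0(J^2+Q^2)+I^2+K^2.$$
Combining this with (7) and (8),
$$J^2+Q^2\lesssim\frac\Delta{\gamma T}+\frac{\mu\alpha\sigma^2}n+K^2+\sqrt\kappa JK+\chi_0(J^2+Q^2).$$
Choose $\chi_0$ small enough to absorb the last term, and apply Young's inequality to $\sqrt\kappa JK$. We obtain
$$J^2+Q^2\lesssim\frac\Delta{\gamma T}+\frac{\mu\alpha\sigma^2}n+\kappa K^2.$$
Finally, (8) and (9) give $\mu\|F\|_T^2\lesssim\kappa(J^2+Q^2)+I^2+K^2$. Dividing by $\mu$ proves (2). ∎

## C. Proof of Theorem 4.3

Write the local step as $\gamma p_t^{(i)}$. Now $\|p_t^{(i)}\|\le1$. Hence $\|F_t-F_{t-1}\|\le L\gamma$, $X\le\gamma H$ and $\|o_t\|_\circ\le L\gamma\min\{H,T\}$. By (5) and the AM–GM inequality,
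$$\|P\|_T\le2L\gamma\tau+\sqrt{2L\Delta\tau/T}\lesssim\mathcal E.$$
Lemma A.1 then gives $\|m-F\|_T\lesssim\mathcal E$.

**Descent.** Define
$$\Psi(w,y)=\frac1{\sqrt h}\sum_{\ell=1}^h\frac{\langle w^{(\ell)},(y^{(\ell)})^2\rangle}{\|y^{(\ell)}\|},$$
where zero layers contribute zero. This function is linear in $w$, and it is continuous and positively homogeneous in $y$. It satisfies $\|y\|/\sqrt h\le\Psi(\mathbf 1,y)\le\|y\|$.

The gradient of the $\ell$-th summand is $(2w^{(\ell)}-\langle w^{(\ell)},e^2\rangle)e$, where $e=y^{(\ell)}/\|y^{(\ell)}\|$. Thus $\Psi(w,\cdot)$ is 3-Lipschitz whenever $\|w\|_\infty\le1$.

On a given node, put $V_t=\|\sqrt{\hat v_t}\|_\infty$ and $A_t=\phi_l\epsilon/(\phi_u(\epsilon+V_t))\le1$. Every entry of $\sqrt{\hat v_t}+\epsilon$ lies in $[\epsilon,\epsilon+V_t]$, so $\langle m_t,p_t\rangle\ge A_t\Psi(w_t,m_t)$. Consequently
$$\langle F_t,p_t\rangle\ge A_t\Psi(w_t,F_t)-4\|m_t-F_t\|.$$
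Insert this into the smoothness inequality and sum up to any time at most $T$. Since $\Psi(w_t,F_t)\ge0$, we obtain
$$\frac1{nT}\sum_{i,t}\mathbb E\big[A_t^{(i)}\Psi(w_t,F_t)\big]\lesssim\mathcal E,\qquad\max_{t\le T}\mathbb E[f(x_t)-\inf f]\lesssim\gamma T\mathcal E.\tag{10}$$

**Removing the weights.** For (a), let $y_t=F_t$. For (b), let $y_t$ be the projection of $F_t$ onto the ball of radius $\delta$. In both cases $y_t$ is $\mathcal F_{t-1}$-measurable and $\|y_t-y_{t-1}\|\le L\gamma$.

Let $\pi_t=\mathbb E\Psi(w_t-\mu,y_t)$. By (4), $\pi_1\ge0$ and, for $t\ge2$,
$$\pi_t=q\,\mathbb E\Psi(w_{t-1}-\mu,y_t)\ge q(\pi_{t-1}-3L\gamma).$$
Hence $\pi_t\ge-3sL\gamma\ge-3\mathcal E$. On every node we also have
$$\Psi(w_t,y_t)\le\kappa A_t\Psi(w_t,F_t)+\|y_t\|\mathbf 1\{V_t>G\}.$$
Combining these facts with (10) gives
$$\frac\mu{\sqrt h\,T}\sum_t\mathbb E\|y_t\|\lesssim\kappa\mathcal E+\frac1{nT}\sum_{i,t}\mathbb E\big[\|y_t\|\mathbf 1\{V_t^{(i)}>G\}\big].\tag{11}$$
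Under A4 the last term vanishes, which proves (a).

For (b), note that $\hat v_t$ is a deterministic convex combination of past values of $\tilde g^2$. Synchronization does not increase the sum of squares over nodes. By (10) and $\|F_t\|^2\le2L(f(x_t)-\inf f)$,
$$\frac1n\sum_i\mathbb E(V_t^{(i)})^2\le\max_{t'\le t}\|g_{t'}\|_\circ^2\lesssim\sigma^2+\zeta^2+L\gamma T\mathcal E.$$
Here we also used $\|o_{t'}\|_\circ^2\le L^2\gamma^2HT\le L\gamma T\mathcal E$. Apply Markov's inequality in (11), and use $\delta\mathbf 1\{\|F_t\|>\delta\}\le\|y_t\|\le\delta$. This proves (b). ∎

## D. Proof of Theorem 5.1

Let $\psi$ be the Huber function whose derivative is $Lx$ clipped to $[-\delta,\delta]$.

For (a) and (b), take $f^{(i)}(x)=\psi(x)+z_ix$ with exact gradients. Set $z_i=\zeta$ on one third of the nodes and $z_i=-\zeta/2$ on the rest. Then $f=\psi$, and A1–A4 hold. Start at $x_1=\delta/L$, so that $f'(x)=\delta$ for all $x\ge x_1$.

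Define the age by $a_0=0$ and $a_t=(1-M_t)(a_{t-1}+1)$. It is a positive recurrent Markov chain with stationary law $k(1-k)^a$, and $w_t=w(a_t)$ for $w(a)=\rho+(1-\rho)\beta_3^a$. The momentum is linear in the gradients, and synchronization erases the contribution of the $z_i$. Hence
$$\big|m_t^{(i)}-(1-\beta^{a_t})z_i\big|\le\delta.\tag{12}$$

In each case we find a bounded function $b$, independent of $\eta,H,\beta_2$ and with positive stationary mean, such that
$$x_{t+1}-x_t\ge\eta\,b(a_t).$$
The ergodic theorem then gives $\mathbb P(\sum_{t'<t}b(a_{t'})\ge0)\to1$. This event depends only on the masks and implies $f'(x_t)=\delta$, which proves the claim.

**Part (a).** Each node moves by $-\eta\,\mathrm{sign}(m_t^{(i)})$. Let $a_*=\lfloor1/(5k)\rfloor\ge1/(10k)$. For $a\ge a_*$,
$$(1-\beta^a)\frac\zeta2\ge\frac{\alpha a_*}{1+\alpha a_*}\cdot\frac\zeta2\ge\frac{\alpha\zeta}{20(\alpha+k)}>\delta.$$
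By (12), every momentum then has the sign of $z_i$. We may therefore take $b(a)=1/3$ for $a\ge a_*$ and $b(a)=-1$ otherwise. The stationary probability of $a<a_*$ is at most $ka_*\le1/5$, so the mean of $b$ is at least $1/15$.

**Part (b).** Since $\alpha\theta\le2$, we have $\delta\le\zeta/20$. Thus $\sqrt{\hat v_t^{(i)}}$ is within $\zeta/20$ of $|z_i|$. Using $\epsilon\le\zeta/2$,
$$-\frac1n\sum_i\frac{z_i}{\sqrt{\hat v_t^{(i)}}+\epsilon}\ge\frac\zeta3\Big(\frac1{0.55\zeta+\epsilon}-\frac1{0.95\zeta+\epsilon}\Big)\ge\frac1{12}.$$
Every denominator is at least $0.45\zeta$. By (12), we may take
$$b(a)=\frac{w(a)}{12}\Big(1-\beta^a-\frac{27\delta}\zeta\Big).$$
For $0\le y\le1-k$, the condition $\alpha\le k$ gives $1-\beta y\le2(1-y)$. Hence
$$\sum_{a\ge0}ky^a(1-\beta^a)=\frac{k\alpha y}{(1-y)(1-\beta y)}\ge\frac{k\alpha y}{2(1-y)^2}.$$
Apply this with $y=1-k$ and with $y=q$, and use $k\le1/2$. Under the stationary law,
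$$\mathbb E[w(a)(1-\beta^a)]\ge\frac\alpha4\Big(\frac\rho k+(1-\rho)\beta_3ks^2\Big)\ge\frac{\alpha\mu\theta}8.$$
The last step uses $\mu\theta=\rho/k+\rho\beta_3s+(1-\rho)\beta_3ks^2$ and $s\le1/k$. Since $\mathbb Ew(a)=\mu$ and $27/250<1/8$, the mean of $b$ is positive.

**Part (c).** Take $L=\delta=1$, one layer, $f^{(1)}(x)=f^{(2)}(x)=\psi([x]_3)$ and $x_1=(0,0,3)$. The oracle of node $i$ is exact except at the point $x_1$, where it adds a random sign to coordinate $i$. Choose $\epsilon\le\alpha\beta^T/(2T)$.

With probability $k^2(1-k)^2$, coordinates 1 and 2 are unsynchronized at step 1 and synchronized at step 2. We work on this event.

As long as the third coordinates of both models stay at least 1, we have $0<[u_t]_3\le1$. These coordinates then strictly decrease, so no node queries $x_1$ again. For $2\le t\le T$, coordinate $3-i$ on node $i$ therefore has second moment zero and momentum of magnitude $\alpha\beta^{t-1}/2$. It follows that $\|u_t^{(i)}\|\ge T$.

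The third coordinates thus fall by at most 1 at step 1, and by at most $1/T$ at each later step. By induction they stay at least 1, so $\|\nabla f(x_t)\|=1$ for all $t\le T$. ∎
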